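# Matchgate quantum Gaussian processes at polynomial degree, and a barrier at near-linear degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The matchgate quantum Gaussian processes of Jäger et al. are known to be scalable for observables of bounded Majorana degree $m$. When $m$ grows, the relevant operator sector has superpolynomial dimension and the prior variance is superpolynomially small. We show that this does not prevent scalability. For even $m\le n^{1/10-a}$, with $a>0$ fixed, kernel entries and labels of arbitrary $n$-qubit states can be estimated from $O(n^7\log n)$ single-copy measurements per state. The error is $n^{-\Omega(a)}$ relative to the scale of the prior on a pure Gaussian state, with label errors averaged over the prior. In the same range, sums of $\Theta(n/m)$ disjoint Majorana monomials give asymptotically Gaussian processes. Both results rest on approximating the degree-$m$ correlations of any state by those of a Gaussian mixture, with an error that grows only polynomially in $m$. Conversely, for even $m<n$ with $m=n^{1-o(1)}$, every protocol needs superpolynomially many copies to reach inverse-polynomial relative error.

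## I. Introduction

Quantum Gaussian processes (QGPs) turn the symmetries of an unknown evolution into a Bayesian prior [1, 2]. Jäger et al. [1] call a QGP *provable* if the expectation values are asymptotically Gaussian, and *scalable* if the quantities entering the posterior can be estimated with polynomially many shots. Their main example is a random matchgate circuit followed by an observable in $\mathcal B_m$, the span of products of $m$ distinct Majorana operators. Their shot count is polynomial in $\dim\mathcal B_m=\binom{2n}{m}$, which confines scalability to bounded $m$ and to the mirror sectors $\mathcal B_{2n-m}$.

To our knowledge, later work has not moved this boundary. The framework has been extended to channels [3]. The variance of matchgate shadows [4] is now known up to a constant, and is of order $n^{m/2}$ at fixed degree [5]. At degree two, the normalized sector purity can be estimated at a cost independent of $n$ [6], and the benefit of joint measurements has been quantified [7]. There is also a reason to expect the boundary to be real: in every state, the mean squared expectation of a degree-$m$ monomial decays at least as fast as $n^{-m/2}$ [8, 9].

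In this work we ask how far the degree can be raised. We give provable QGPs whose labels and kernels can be estimated at their natural scale, with polynomial resources, for even degrees up to almost $n^{1/10}$. We then prove that no protocol extends this to degree $n^{1-o(1)}$. The exact threshold between these two powers remains open.

## II. Results

### A. Matchgate processes and their natural scale

Let $\gamma_1,\dots,\gamma_{2n}$ be the Jordan–Wigner Majorana operators. For $S\subseteq[2n]$, let $\Gamma_S=(-i)^{|S|(|S|-1)/2}\prod_{\mu\in S}\gamma_\mu$, with the product in increasing order. We identify real coefficient vectors $(A_S)_{|S|=d}$ with elements of $\Lambda^d=\Lambda^d\mathbb R^{2n}$, and write $H_A=\sum_SA_S\Gamma_S$.

Throughout, $m=2k$ is even and $2\le m<n$. We put $b_j=\binom nj$ and $d_m=\binom{2n}{m}$, and $C$ denotes absolute constants. The feature vectors of a state are

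$$
\Phi_j(\rho)=b_j^{-1/2}\big(\operatorname{Tr}[\rho\,\Gamma_S]\big)_{|S|=2j},\qquad \Phi=\Phi_k .
$$

Pure fermionic Gaussian states, of either parity, have $\|\Phi_j\|=1$.

Fix $O=H_A$ with $A\in\Lambda^m$ and $\|A\|=1$. For a Haar-random matchgate unitary $U$, the labels $f_U(\rho)=\operatorname{Tr}[U\rho U^\dagger O]$ have mean zero and covariance

$$
\kappa(\rho,\sigma)=\kappa_*\langle\Phi(\rho),\Phi(\sigma)\rangle,\qquad \kappa_*=\frac{b_k}{d_m}\le\frac1{b_k}. \tag{1}
$$

This is the kernel of Ref. [1] with its exact prefactor (Lemma A.1). The scale $\kappa_*$ is the prior variance on a pure Gaussian state.

**Definition.** A protocol estimates the *kernel to accuracy* $\epsilon$ if its root-mean-square error is at most $\epsilon\kappa_*$ for every pair of states. It estimates *labels to accuracy* $\epsilon$ if, for every state, its root-mean-square error over $U$ and the measurement outcomes is at most $\epsilon\sqrt{\kappa_*}$.

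Averaging measurements of $O$ takes about $1/\kappa_*\ge\binom n{m/2}$ shots to reach constant accuracy. On the other hand, every protocol needs $\Omega(1/\epsilon)$ copies. Indeed, mixing a fraction $s$ of a pure Gaussian state into the maximally mixed state moves $\Phi$ by $s$. Up to polynomial factors, $\kappa_*$ is therefore the finest scale that polynomially many copies could resolve on all states.

### B. Gaussian mixtures at growing degree

Our positive results are controlled by the parameter

$$
\delta=(m^{10}/n)^{1/4}.
$$

**Theorem 1 (Gaussian mixtures).** *Let $m$ be even with $m^{10}\le n$. For every $n$-qubit state $\rho$ there is a mixture $\tau$ of pure Gaussian states such that $\|\Phi(\rho)-\Phi(\tau)\|\le C\delta$.*

In particular, $\kappa(\rho,\rho)\le(1+C\delta)\kappa_*$ for every state.

Fermionic de Finetti and Gaussian approximation theorems in other settings appear in Refs. [10–12], and Hilbert–Schmidt estimates at degree four appear in Ref. [13]. What matters here is the polynomial dependence on $m$. An error of the form $C^m/n^c$ would stop at logarithmic degree.

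### C. Provable and scalable processes at polynomial degree

We first extend the disjoint-monomial observables of Ref. [1] to growing degree, with no condition on the states.

**Theorem 2 (Provability).** *Let $m$ be even with $m^{10}\le n$. Let $O=L^{-1/2}\sum_{l=1}^L\Gamma_{S_l}$, where the $S_l$ are disjoint $m$-sets and $n/m\le L<2n/m$. For all states $\rho_1,\dots,\rho_N$ and all $s\in\mathbb R^N$,*

$$
\left|\mathbb E_U\exp\Big(\frac{i}{\sqrt{\kappa_*}}\sum_as_af_U(\rho_a)\Big)-\exp\Big(-\frac1{2\kappa_*}\sum_{a,b}s_as_b\,\kappa(\rho_a,\rho_b)\Big)\right|\le C(1+\|s\|_1)^4\delta .
$$

**Theorem 3 (Scalability).** *Let $m$ be even, with $\delta$ below a sufficiently small absolute constant. From $O(n^7\log n)$ copies of any state $\rho$, measured one at a time, one can compute in polynomial time a description of a vector $\widehat\Phi$ with*

$$
\mathbb E\|\widehat\Phi-\Phi(\rho)\|^2\le C\delta^{1/2}.
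$$

*With this many copies per state, the kernel can be estimated to accuracy $C\delta^{1/4}$. So can the labels, using $U$ once per copy. The running time is polynomial in $n$ and in the number of monomials of $O$.*

Time counts gates and real arithmetic operations. The protocol uses only Pauli measurements and matchgate circuits, and needs no Bell measurements. Each state is processed separately, and the estimated kernel matrix is a Gram matrix, hence positive semidefinite.

Take a fixed number of training states, and a noise variance equal to a fixed positive multiple of $\kappa_*$. The posterior mean and variance are smooth functions of the normalized labels and Gram matrix. As $\delta\to0$, their estimation errors therefore vanish in probability, in units of $\sqrt{\kappa_*}$ and $\kappa_*$ respectively.

These statements are informative when $\|\Phi(\rho)\|$ is not too small. This holds for many non-Gaussian states. If $\rho$ has mean Hamming weight at most $n/(2m)$, a union bound gives $\langle\Phi(\rho),\Phi(|0^n\rangle)\rangle\ge1/2$. So $\|\Phi\|\ge1/2$ for an arbitrary state of $\lfloor n/(2m)\rfloor$ qubits, padded with zeros and sent through any matchgate circuit.

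### D. A barrier at near-linear degree

**Theorem 4 (Lower bound).** *Let $m<n$ be even and let $1\le p\le m/4$ be an integer. Allow arbitrary joint measurements, and let $U$ be known. At accuracy $\epsilon\le\frac18(m/3n)^p$:*

1. *estimating the labels of any normalized $O\in\mathcal B_m$ requires more than $\binom np$ copies;*
2. *estimating the kernel from $t$ copies of each state requires $t\ge(m/3p)^{p/2}/(5m^{1/4})$.*

*If $m\ge n-\sqrt n$, both tasks require $2^{\Omega(n)}$ copies at a sufficiently small constant accuracy.*

When $m=n^{1-o(1)}$ and $\epsilon=n^{-a}$, every fixed $p$ is admissible for large $n$. The cost is then superpolynomial. Table I collects the regimes.

| Even degree $m<n$ | Accuracy | Copies per state | Proved in |
|---|---|---|---|
| $m=O(1)$ | any $\epsilon$ | $n^{O(m)}/\epsilon^2$ suffice | Ref. [1] |
| $m\le n^{1/10-a}$ | $O(n^{-5a/8})$ | $O(n^7\log n)$ suffice | Theorem 3 |
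| $m=n^{1-o(1)}$ | $n^{-a}$ | $n^{\omega(1)}$ needed | Theorem 4 |
| $m\ge n-\sqrt n$ | small constant | $2^{\Omega(n)}$ needed | Theorem 4 |

**Table I.** Cost of estimating matchgate kernels and labels. Here $a>0$ is fixed.

## III. Discussion

The dimension of the operator sector does not decide whether a QGP is scalable. At $m\approx n^{0.09}$ the sector has dimension $2^{n^{\Omega(1)}}$ and the prior variance is $2^{-n^{\Omega(1)}}$, yet polynomially many copies resolve that variance.

The average over $U$ is essential. For one known $U$ and a Pauli observable $O$, distinguishing the states $2^{-n}(\mathbb 1\pm sU^\dagger OU)$ still takes $\Omega(s^{-2})$ copies. A fixed state cannot hide its signal in this way for most $U$.

The proof also shows that, at this accuracy and in this range of $m$, the kernel is classical. It is a degree-$k$ polynomial kernel on covariance matrices, averaged over two Gaussian mixtures.

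We have not treated odd degrees, and the exponents are far from practical. Theorem 3 also gives one particular inverse-polynomial accuracy, rather than an arbitrary one. The main open question is whether polynomial cost persists for all $m\le n^{1-a}$, which would match Theorem 4.

## IV. Methods

### A. Sketch of the proof of Theorem 1

By duality, it suffices to show that a Gaussian state nearly maximizes any given degree-$m$ observable. We add a small reward for large feature vectors in all even degrees up to $m$, and take the maximizer. Normalized observables of these degrees almost commute. The second-order optimality condition then forces all of their variances to be small at once. This step plays the role that conditioning plays in product-state approximations [14].

Small variances imply an approximate Wick recursion. Here we use the cancellation of leading terms in anticommutators of odd operators, an idea of Refs. [8, 13, 15]. A related alternating expansion appears in Ref. [12]. Each step of the recursion is a contraction, so the errors add over the $k$ steps instead of multiplying.

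### B. Measurement protocol

We identify $v\in\Lambda^2$ with an antisymmetric matrix, and put $q_v=H_v/\sqrt n$. For $M\in\Lambda^2$, define

$$
\phi_j(M)=\frac{M^{\wedge j}}{j!\sqrt{b_j}}=b_j^{-1/2}(\operatorname{Pf}M_S)_{|S|=2j}.
$$

Let $\eta=n^{-1/8}$ and $R=1+2/k$.

1. Estimate the matrix $\Sigma$ on $\Lambda^2$ defined by $\langle v,\Sigma w\rangle=\operatorname{Re}\operatorname{Tr}[\rho\,q_vq_w]$, to error $n^{-1/2}$ in operator norm. Let $v_1,\dots,v_r$ be the orthonormal eigenvectors of the estimate with eigenvalue above $\eta^2$.
2. On a fresh copy, give each Majorana index an independent uniform colour in $[r]$. Let $v_a'$ keep the entries of $v_a$ whose two indices both have colour $a$. Measure the commuting operators $Y_a=r^2q_{v_a'}$, obtaining outcomes $y_a$.
3. Set $x=\sum_ay_av_a$ if this vector has norm at most $R$, and $x=0$ otherwise. If $r=0$, skip step 2 and set $x=0$.
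4. Repeat steps 2 and 3 on $n$ copies. The list of vectors $x$ describes $\widehat\Phi$, the average of $\phi_k(\sqrt n\,x)$.

Step 2 is a matchgate circuit followed by computational-basis readout, because each $Y_a$ is diagonalized by rotating the Majoranas of colour $a$. It is an explicit approximate joint measurement of macroscopic observables, in the spirit of Ref. [16].

## References

[1] J. Jäger, P. Braccia, P. Bermejo, M. G. Algaba, D. García-Martín and M. Cerezo, *Provable and scalable quantum Gaussian processes for quantum learning*, arXiv:2605.00099.

[2] D. García-Martín, M. Larocca and M. Cerezo, *Quantum neural networks form Gaussian processes*, Nat. Phys. **21**, 1153 (2025).

[3] J. Jäger et al., *Quantum Gaussian processes for prediction of channel observations*, arXiv:2608.19306.

[4] K. Wan, W. J. Huggins, J. Lee and R. Babbush, *Matchgate shadows for fermionic quantum simulation*, Commun. Math. Phys. **404**, 629 (2023).

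[5] M. West, S. Y. Chang, L. Coffman, M. Larocca and M. Cerezo, *Practical fermionic shadows enabled by improved sample-complexity bounds*, arXiv:2609.40173.

[6] L. Leone and L. Bittel, *Fermionic entropy: an efficiently measurable strong monotone for non-Gaussianity*, arXiv:2607.29670.

[7] R. Rubin, *What joint measurements buy in testing and estimating invariants of fermionic Gaussian states*, arXiv:2612.19191.

[8] M. B. Hastings and R. O'Donnell, *Optimizing strongly interacting fermionic Hamiltonians*, STOC 2022.

[9] E. R. Anschuetz, C.-F. Chen, B. T. Kiani and R. King, *Strongly interacting fermions are non-trivial yet non-glassy*, arXiv:2408.15699.

[10] C. Krumnow, Z. Zimborás and J. Eisert, *A fermionic de Finetti theorem*, arXiv:1708.01266.

[11] A.-R. Negari, F. Salek, Z. Zimborás, A. Harrow, P. Hayden and J. Eisert, *Approximation theorems for fermionic Gaussian states*, arXiv:2610.01860.

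[12] *A quantitative de Finetti theorem for fermion pairs*, arXiv:2612.22877.

[13] M. R. Christiansen, *Hilbert–Schmidt estimates for fermionic 2-body operators*, Commun. Math. Phys. **405**, 18 (2024).

[14] F. G. S. L. Brandão and A. W. Harrow, *Product-state approximations to quantum states*, Commun. Math. Phys. **342**, 47 (2016).

[15] V. Bach, *Error bound for the Hartree–Fock energy of atoms and molecules*, Commun. Math. Phys. **147**, 527 (1992).

[16] Y. Ogata, *Approximating macroscopic observables in quantum spin systems with commuting matrices*, J. Funct. Anal. **264**, 2005 (2013).

[17] J. R. Stembridge, *Nonintersecting paths, Pfaffians, and plane partitions*, Adv. Math. **83**, 96 (1990).

[18] A. W. Harrow, *The church of the symmetric subspace*, arXiv:1308.6595; *Approximate orthogonality of permutation operators, with application to quantum information*, arXiv:2309.00715.

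---

# Supplemental Information

## A. Theory preliminaries

We write $\|\cdot\|$ for the Euclidean norm of forms and for the operator norm of operators. For a two-form, $\|M\|^2=\sum_{\mu<\nu}M_{\mu\nu}^2$, and $\|M\|_\infty$ is the operator norm of its matrix. For $A\in\Lambda^{2j}$ put $\hat H_A=H_A/\sqrt{b_j}$, so that $\operatorname{Tr}[\rho\hat H_A]=\langle A,\Phi_j(\rho)\rangle$.

The covariance matrix $M=\sqrt n\,\Phi_1(\rho)$ of any state satisfies $\|M\|_\infty\le1$. The Gaussian state with covariance matrix $M$ is a mixture of pure Gaussian states. By Wick's theorem, its features are $\phi_j(M)$. A matchgate unitary acts on features through the exterior powers of some $Q\in\mathrm{SO}(2n)$.

**Lemma A.1 (Isotropy).** *Let $0<m<n$. Suppose the law of $w\in\Lambda^m$ is invariant under signed permutations of determinant one. Then $\mathbb Ew=0$ and $\mathbb E\,ww^{\top}=d_m^{-1}\,\mathbb E\|w\|^2\,\mathbb 1$.*

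*Proof.* For $S\ne S'$, flip the signs of one index inside $S\triangle S'$ and one outside it. This negates $w_Sw_{S'}$. The same argument with $S$ in place of $S\triangle S'$ negates $w_S$. Finally, the group is transitive on $m$-sets, up to sign. ∎

Equation (1) follows by polarization.

**Lemma A.2 (from Ref. [6]).** *For every state and $1\le j<n$, we have $\|\Phi_j(\rho)\|^2\le3\sqrt j$.*

*Proof.* We recall the argument of Leone and Bittel. For $z>0$, the operator $(1+z)^{-n}\prod_\mu(\mathbb 1+i\sqrt z\,\gamma_\mu\otimes\gamma_\mu)$ is unitary. The real part of its expectation in $\rho\otimes\rho$ gives

$$
\sum_jb_jz^j\|\Phi_j(\rho)\|^2\le(1+z)^n .
$$

At $z=j/(n-j)$, Stirling's bounds give $b_jz^j(1+z)^{-n}\ge(8j)^{-1/2}$. ∎

For $H=H_A$ and $T\subseteq[2n]$, let $H[T]=\sum_{S\supseteq T}A_S\Gamma_S$.

**Lemma A.3 (Commutators and squares).** *Let $n\ge32k^3$ and $1\le j,j'\le k$. Let $A\in\Lambda^{2j}$ and $A'\in\Lambda^{2j'}$ be unit vectors, and put $H=H_A$. Then*

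$$
\|[\hat H_A,\hat H_{A'}]\|\le Ck^{7/2}/n, \tag{A1}
$$

$$
\sum_{|T|=1}H[T]^2\preceq2\sum_{|T|=2}H[T]^2+Cj^4k^{5/2}b_jn^{-2}\,\mathbb 1. \tag{A2}
$$

*Proof.* Let $\beta_d$ be the maximum of $\|H_A\|^2$ over unit $A\in\Lambda^d$. Up to a common phase, $\Gamma_TH[T]$ is a real combination of monomials of degree $d-|T|$. Hence, for unit $A\in\Lambda^d$,

$$
\sum_{|T|=l}\|H_A[T]\|^2\le\binom dl\beta_{d-l}. \tag{A3}
$$

Writing $r=|S\cap S'|$, we also have $\Gamma_S\Gamma_{S'}=(-1)^{|S||S'|-r}\Gamma_{S'}\Gamma_S$ and

$$
\sum_{|T|=l}H_A[T]H_{A'}[T]=\sum_{S,S'}\binom rlA_SA'_{S'}\Gamma_S\Gamma_{S'}. \tag{A4}
$$

*Norms.* Put $B=3\sqrt k$ and $\alpha=2k/n$, so that $16k^2\alpha\le1$. For $i\le k$ we have $b_{i-1}\le\alpha b_i$, and Lemma A.2 gives $\beta_{2i}\le Bb_i$.

Let $d=2i+1<2k$. In the square of an operator of degree $d$, the terms with even $r$ cancel. Insert $\mathbf 1_{r\text{ odd}}=\sum_{l\ge1}(-2)^{l-1}\binom rl$ and apply (A4). The terms with even $l$ are negative semidefinite, so (A3) gives

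$$
\beta_d\le\sum_{s\ge0}4^s\binom d{2s+1}\beta_{2i-2s}\le dBb_i\sum_{s\ge0}\frac{(4d^2\alpha)^s}{(2s+1)!}\le4kBb_i .
$$

Therefore, for $j\le k$,

$$
\frac{\beta_{2j-l}}{b_j}\le\theta_l:=\begin{cases}B\alpha^{l/2},&l\text{ even},\\ 4kB\alpha^{(l+1)/2},&l\text{ odd}.\end{cases}
$$

*Proof of (A1).* Since $(-1)^r=\sum_l(-2)^l\binom rl$, Eq. (A4) gives

$$
H_{A'}H_A=\sum_{l\ge0}(-2)^l\sum_{|T|=l}H_A[T]H_{A'}[T].
$$

The term $l=0$ is $H_AH_{A'}$. By Cauchy–Schwarz and (A3), the normalized commutator has norm at most $\sum_{l\ge1}(4k)^l\theta_l/l!\le Ck^2B\alpha$.

*Proof of (A2).* By (A4), the left side weights each pair $(S,S')$ by $r$, and the terms with odd $r$ cancel. Insert

$$
r\,\mathbf 1_{r\text{ even}}=\sum_{l\ge2}l(-2)^{l-2}\binom rl .
$$

The term $l=2$ is the first term on the right of (A2). The terms with odd $l$ are negative semidefinite. The others have total norm at most

$$
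b_j\sum_{l\ge4,\ l\text{ even}}l\,2^{l-2}\binom{2j}{l}\theta_l\le CBj^4\alpha^2b_j .\qquad∎
$$

## B. Gaussian mixtures

**Lemma B.1 (Small variances imply Wick's rule).** *Let $n\ge32k^3$, and let $\psi$ be a unit vector with covariance matrix $M$. Suppose $\operatorname{Var}_\psi\hat H_A\le v$ for all unit $A\in\Lambda^{2j}$ and all $j\le k$. Then*

$$
\|\Phi_k(\psi)-\phi_k(M)\|\le C\big(k^{3/2}\sqrt v+k^{13/4}/\sqrt n\big).
$$

*Proof.* Fix $j\le k$ and a unit $A\in\Lambda^{2j}$, and put $H=H_A$. Define $A_{\mu\nu}\in\Lambda^{2j-2}$ by $\langle A_{\mu\nu},w\rangle=\langle A,e_\mu\wedge e_\nu\wedge w\rangle$. Then $\sum_{\mu<\nu}\|A_{\mu\nu}\|^2=\binom{2j}2$.

The operators $G_{\mu\nu}=H_{A_{\mu\nu}}$ and $D_\mu=i\gamma_\mu H[\{\mu\}]$ are Hermitian. The anticommutation relations give

$$
D_\mu^2=H[\{\mu\}]^2,\qquad \tfrac12\{\gamma_\nu,D_\mu\}=G_{\mu\nu},\qquad G_{\mu\nu}^2=H[\{\mu,\nu\}]^2\quad(\mu\neq\nu).
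$$

The middle identity also holds for $\mu=\nu$, where both sides vanish.

The vectors $\gamma_\nu\psi$ are orthonormal for the real inner product $\operatorname{Re}\langle\cdot|\cdot\rangle$. Projecting onto their real span gives

$$
D_\mu\psi=\sum_\nu\langle G_{\mu\nu}\rangle\gamma_\nu\psi+\xi_\mu,\qquad \|\xi_\mu\|^2=\langle D_\mu^2\rangle-\sum_\nu\langle G_{\mu\nu}\rangle^2 .
$$

By (A2) and the variance hypothesis,

$$
\sum_\mu\|\xi_\mu\|^2\le2\sum_{\mu<\nu}\operatorname{Var}_\psi G_{\mu\nu}+\frac{Cj^4k^{5/2}b_j}{n^2}\le4j^2b_{j-1}v+\frac{Cj^4k^{5/2}b_j}{n^2}. \tag{B1}
$$

Each monomial of $H$ contains $2j$ indices, so $2jH=-i\sum_\mu\gamma_\mu D_\mu$. Taking expectations,

$$
2j\langle H\rangle=2\sqrt{b_{j-1}}\,\langle A,M\wedge\Phi_{j-1}(\psi)\rangle-i\sum_\mu\langle\gamma_\mu\psi|\xi_\mu\rangle .
$$

The last sum has squared modulus at most $2n\sum_\mu\|\xi_\mu\|^2$. Define $W_jw=M\wedge w/\sqrt{j(n-j+1)}$. Divide by $2j\sqrt{b_j}$, use (B1), and maximize over $A$. This yields

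$$
\|\Phi_j(\psi)-W_j\Phi_{j-1}(\psi)\|^2\le4kv+Ck^{9/2}/n. \tag{B2}
$$

The map $W_j:\Lambda^{2j-2}\to\Lambda^{2j}$ is a contraction. To see this, rotate so that $M=\sum_i\lambda_ie_{2i-1}\wedge e_{2i}$ with $|\lambda_i|\le1$. The matrix of $w\mapsto M\wedge w$ has at most $j$ nonzero entries per row and at most $n-j+1$ per column. Each has modulus at most one, so the Schur test applies.

Since $\phi_j(M)=W_j\phi_{j-1}(M)$ and $\Phi_0=\phi_0=1$, the $k$ errors in (B2) add. ∎

**Proof of Theorem 1.** The features of Gaussian mixtures form a compact convex set. By separation, it suffices to find, for each unit $A\in\Lambda^m$, a covariance matrix $M$ with

$$
\langle A,\phi_k(M)\rangle\ge\lambda_{\max}(\hat H_A)-C\delta .
$$

Put $\lambda=\delta/(3k^{3/2})$, and let the unit vector $\psi$ maximize

$$
F(\psi)=\langle\hat H_A\rangle_\psi+\lambda\sum_{j=1}^k\|\Phi_j(\psi)\|^2 .
$$

By Lemma A.2, the second term lies in $[0,\delta]$. Hence $\langle\hat H_A\rangle_\psi\ge\lambda_{\max}(\hat H_A)-\delta$.

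Let $H'=\hat H_A+2\lambda\sum_j\hat H_{\Phi_j(\psi)}$. Expanding $F(\chi)\le F(\psi)$ gives, for every unit $\chi$,

$$
\lambda\sum_j\|\Phi_j(\chi)-\Phi_j(\psi)\|^2\le\langle H'\rangle_\psi-\langle H'\rangle_\chi. \tag{B3}
$$

In particular, $\psi$ is a top eigenvector of $H'$. Call its eigenvalue $E$.

Take $G=\hat H_{A'}$ with $A'\in\Lambda^{2j}$ a unit vector and $1\le j\le k$. Put $\xi=(G-\langle G\rangle_\psi)\psi$ and $v=\|\xi\|^2=\operatorname{Var}_\psi G$. For $\chi\propto\psi+s\xi$ with real $s$, we have $\langle G\rangle_\chi-\langle G\rangle_\psi=2sv+O(s^2)$. Comparing terms of order $s^2$ in (B3) gives

$$
4\lambda v^2\le\langle\xi|(E-H')|\xi\rangle=\langle\xi|[G,H']|\psi\rangle\le C\sqrt v\,k^{7/2}/n .
$$

The last step uses (A1) and $1+2\lambda\sum_j\|\Phi_j(\psi)\|\le3$. Thus $\sqrt v\le C(k^5/(n\delta))^{1/3}$, uniformly in $G$.

Let $M$ be the covariance matrix of $\psi$. Lemma B.1 now gives

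$$
\|\Phi_k(\psi)-\phi_k(M)\|\le C\Big(\frac{k^{19/2}}{n\delta}\Big)^{1/3}+\frac{Ck^{13/4}}{\sqrt n}\le C\delta .\qquad∎
$$

## C. Convergence to a Gaussian process

**Lemma C.1.** *Let $J$ be the covariance matrix of a Haar-random pure Gaussian state, and let $|S|=2k$. Then $\mathbb E(\operatorname{Pf}J_S)^6\le Ck^3\kappa_*^3$.*

*Proof.* Take $S=[2k]$. The vector $Je_1$ is uniform on the unit sphere of $e_1^\perp$. Its projection on $\operatorname{span}(e_2,\dots,e_{2k})$ has squared length distributed as $\mathrm{Beta}(k-\frac12,n-k)$.

Rotate within this span so that the projection lies along $e_2$, and expand the Pfaffian along its first row. The remaining $2k-2$ directions are orthogonal to $e_1$ and $Je_1$. Given $Je_1$, the restriction of $J$ to the complement of these two vectors is again uniformly random.

By induction, $(\operatorname{Pf}J_S)^2$ is a product of independent $\mathrm{Beta}(j-\frac12,n-k)$ variables for $j=1,\dots,k$. Its mean is $\kappa_*$. A $\mathrm{Beta}(a,b)$ variable $Z$ satisfies $\mathbb EZ^3/(\mathbb EZ)^3\le(a+1)(a+2)/a^2$. The product of these bounds is $(2k+1)^2(2k+3)/3$. ∎

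**Proof of Theorem 2.** Replace each $\rho_a$ by a mixture $\tau_a$ from Theorem 1. By Lemma A.1, this changes each of the two terms in the theorem by at most $C\delta\|s\|_1$.

Put $\Psi=\sum_as_a\Phi(\tau_a)$ and $g_l=\sqrt{d_m}\langle\Psi,Q^{\wedge m}e_{S_l}\rangle$, with $Q$ Haar-random in $\mathrm{SO}(2n)$. We must compare $X=L^{-1/2}\sum_lg_l$ with a centered Gaussian of variance $\|\Psi\|^2$. By Lemmas A.1 and C.1 and the triangle inequality,

$$
\mathbb Eg_l^2=\|\Psi\|^2\le\|s\|_1^2,\qquad \|g_l\|_{L^6}\le C\sqrt k\,\|s\|_1 .
$$

Some index lies outside all the $S_l$. Flipping its column of $Q$, together with one column indexed by $S_l$, negates $g_l$ alone. Hence $\mathbb Ee^{iX}=\mathbb E\prod_l\cos(g_l/\sqrt L)$.

Put $Z=L^{-1}\sum_lg_l^2$. Using $|\cos u-e^{-u^2/2}|\le u^4$,

$$
\big|\mathbb Ee^{iX}-e^{-\|\Psi\|^2/2}\big|\le\frac{\mathbb Eg_1^4}{L}+\sqrt{\operatorname{Var}Z},\qquad \operatorname{Var}Z\le\frac{\mathbb Eg_1^4}{L}+|\operatorname{Cov}(g_1^2,g_2^2)|. \tag{C1}
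$$

To bound the covariance, let $w,w'$ be the unit forms of two independent uniform oriented $m$-planes. Let $E$ be the plane of $w$, and let $w''$ be the normalized projection of $w'$ onto $\Lambda^m(E^\perp)$. Then $(w,w'')$ has the law of $(Q^{\wedge m}e_{S_1},Q^{\wedge m}e_{S_2})$.

The inner product $\langle w',w''\rangle$ is the length of that projection, and lies in $[0,1]$. Therefore

$$
\mathbb E\langle w',w''\rangle\ge\mathbb E\langle w',w''\rangle^2=\binom{2n-m}{m}\Big/\binom{2n}{m}\ge1-\frac{m^2}{2n},
$$

and $\mathbb E\|w'-w''\|^2\le m^2/n$. The law of $w'-w''$ is rotation invariant. Realize $g_1,g_2$ through $w,w''$, and put $g'=\sqrt{d_m}\langle\Psi,w'\rangle$. Lemma A.1 gives $\|g_2-g'\|_{L^2}\le m\|s\|_1/\sqrt n$.

Since $g'$ is independent of $g_1$, Hölder's inequality gives

$$
|\operatorname{Cov}(g_1^2,g_2^2)|=|\mathbb E\,g_1^2(g_2^2-g'^2)|\le2\|g_1\|_{L^6}^3\|g_2-g'\|_{L^2}\le C\|s\|_1^4k^{5/2}/\sqrt n .
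$$

Also $\mathbb Eg_1^4/L\le C\|s\|_1^4k^3/n$. Inserting both bounds in (C1) proves the theorem. ∎

## D. Analysis of the measurement protocol

This section proves Theorem 3. We use $R^{2k}\le e^4$ and $k\eta\le\delta^{1/2}$ throughout. We have $\|q_v\|\le\|v\|$, because $\|\Phi_1\|\le1$. Equation (A1) at $k=1$ gives $\|[q_v,q_w]\|\le C\|v\|\|w\|/n$.

### 1. The selected subspace

**Lemma D.1.** *For orthonormal $v_1,\dots,v_r\in\Lambda^2$ and $n\geq4^{10}$,*

$$
\Big\|\sum_aq_{v_a}^2\Big\|\le1+2r/n+C\sqrt r\,n^{-1/4}.
$$

*Proof.* We have $H_v^2=\|v\|^2\mathbb 1+H_{v\wedge v}$. A four-element set has six ordered splittings into pairs, so $\|\sum_av_a\wedge v_a\|\le\sqrt6\,\|\sum_av_a\otimes v_a\|=\sqrt{6r}$. By Theorem 1 at degree four, it therefore suffices to bound the expectation in pure Gaussian states, at a cost of $C\sqrt r\,n^{-1/4}$.

For covariance matrix $J$ and unit $v$, Wick's theorem gives

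$$
\langle H_v^2\rangle=1+\langle v,J\rangle^2-\tfrac12\operatorname{Tr}[vJvJ]\le2+\langle v,J\rangle^2 .
$$

Finally, $\sum_a\langle v_a,J\rangle^2\le\|J\|^2=n$. ∎

Each unknown entry of $\Sigma$ is $\pm1/n$ times a quartic Majorana expectation. Measure each of the $O(n^4)$ quartic monomials $O(n^3\log n)$ times. With probability at least $1-1/n$, all estimates are within $\frac12n^{-3/2}$. The symmetric estimate $\widehat\Sigma$ then satisfies $\|\widehat\Sigma-\Sigma\|\le n^{-1/2}$. We condition on such an estimate.

Let $\mathcal V=\operatorname{span}(v_1,\dots,v_r)$ and $q_a=q_{v_a}$. Lemma D.1 gives $r(\eta^2-n^{-1/2})\le1+2r/n+C\sqrt r\,\eta^2$. For small $\delta$, it follows that

$$
r\le Cn^{1/4},\qquad \Big\|\sum_aq_a^2\Big\|\le1+C\eta\le1+\frac1k. \tag{D1}
$$

By the choice of $\mathcal V$,

$$
\operatorname{Tr}[\rho q_w^2]\le2\eta^2\|w\|^2\qquad(w\perp\mathcal V). \tag{D2}
$$

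Every $v\in\mathcal V$ equals $\widehat\Sigma w$ for some $w$ with $\|w\|\le\|v\|/\eta^2$. For orthonormal $e,e'\in\mathbb R^{2n}$ we have $\|q_{e\wedge e'}\|=n^{-1/2}$, so $|\langle e\wedge e',v\rangle|\le2n^{-1/2}\|w\|$. Hence

$$
\|v\|_\infty\le2n^{-1/4}\|v\|\qquad(v\in\mathcal V). \tag{D3}
$$

### 2. The joint measurement

**Lemma D.2.** *For every $w\in\Lambda^2$ with $\|w\|\le R$, the output $x$ of step 3 satisfies*

$$
\big|\mathbb E\langle w,x\rangle^k-\operatorname{Tr}[\rho q_w^k]\big|\le Ck\eta .
$$

*Proof.* Let $u$ be the projection of $w$ onto $\mathcal V$. Expand

$$
q_w^k-q_u^k=\sum_{i=0}^{k-1}q_w^i\,q_{w-u}\,q_u^{k-1-i},
$$

and commute $q_{w-u}$ to the right in each term. The commutator bound, Cauchy–Schwarz and (D2) give

$$
|\operatorname{Tr}[\rho(q_w^k-q_u^k)]|\le Ck^2/n+Ck\eta .
$$

It remains to compare $\operatorname{Tr}[\rho q_u^k]$ with $\mathbb E\langle u,x\rangle^k$. We may assume $r\ge1$.

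Let $I_T$ indicate that both indices of the pair $T$ have colour $a$. Then

$$
Y_a-q_a=n^{-1/2}\sum_T(r^2I_T-1)(v_a)_T\Gamma_T,\qquad \mathbb E(r^2I_T-1)(r^2I_{T'}-1)=r^{|T\cap T'|}-1 .
$$

Pairs with $|T\cap T'|=1$ anticommute and cancel in the square. Averaging over colourings therefore gives $\mathbb E(Y_a-q_a)^2=(r^2-1)\mathbb 1/n$.

Let $V$ be the isometry that appends a uniform superposition of colourings, and regard $Y_a$ as controlled on that register. The $Y_a$ commute, and their joint spectral distribution in $V\rho V^\dagger$ is the law of the outcomes. The operators $E_a=Y_aV-Vq_a$ satisfy

$$
\sum_aE_a^\dagger E_a\preceq(r^3/n)\,\mathbb 1\preceq C\eta^2\,\mathbb 1. \tag{D4}
$$

Let $P$ be the spectral projector onto $\sum_aY_a^2>R^2$. Since $Y_aPV=PVq_a+PE_a$, Eqs. (D1) and (D4) give, for every unit $\psi$,

$$
R\|PV\psi\|\le\Big(\sum_a\|Y_aPV\psi\|^2\Big)^{1/2}\le\Big(1+\frac1k\Big)\|PV\|+C\eta .
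$$

Maximizing over $\psi$ yields $\|PV\|\le Ck\eta$.

Put $Y=\sum_a\langle u,v_a\rangle Y_a$ and $P^\perp=\mathbb 1-P$. Then $\|YV-Vq_u\|\le C\eta$ and $\|P^\perp Y\|\le R^2$. Telescoping gives $\|P^\perp Y^kV-P^\perp Vq_u^k\|\le Ck\eta$. Together with the bound on $\|PV\|$, this shows

$$
\|V^\dagger P^\perp Y^kV-q_u^k\|\le Ck\eta .
$$

The expectation of the first operator in $\rho$ is $\mathbb E\langle u,x\rangle^k=\mathbb E\langle w,x\rangle^k$. ∎

### 3. From moments to features

Call $w\in\Lambda^2$ *flat* if $\|w\|\le R$ and $\|w\|_\infty\le6n^{-1/4}$. The output $x$ is flat by (D3). So is $J/\sqrt n$, for every pure Gaussian covariance matrix $J$. Write $\varphi(w)=\phi_k(\sqrt n\,w)$.

**Lemma D.3.** *For flat $w,w'$,*

$$
\big|\langle\varphi(w),\Phi(\rho)\rangle-\operatorname{Tr}[\rho q_w^k]\big|\le\frac{Ck^2}{n},\qquad \big|\langle\varphi(w),\varphi(w')\rangle-\langle w,w'\rangle^k\big|\le\frac{Ck^2}{\sqrt n}.
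$$

*Proof.* Let $\mathsf e_k$ be the $k$-th elementary symmetric polynomial. For $z\in\mathbb C^n$ with $\sum_i|z_i|\le nR^2$,

$$
\Big|\frac{\mathsf e_k(z)}{b_k}-\Big(\frac1n\sum_iz_i\Big)^k\Big|\le Ck^2\Big(\frac1n+\frac1{n^2}\sum_i|z_i|^2\Big). \tag{D5}
$$

Indeed, the terms of $(\sum_iz_i)^k$ with a repeated index total at most $\binom k2\sum_i|z_i|^2\,(nR^2)^{k-2}$ in modulus. Also $1-k^2/n\le k!\,b_k/n^k\le1$.

For the first claim, rotate so that $\sqrt n\,w=\sum_i\lambda_ie_{2i-1}\wedge e_{2i}$, where $\sum_i\lambda_i^2\le nR^2$. Then $q_w=\frac1n\sum_i\lambda_iZ_i$ and $\hat H_{\varphi(w)}=\mathsf e_k(\lambda_1Z_1,\dots,\lambda_nZ_n)/b_k$. Apply (D5) to the joint eigenvalues of the $\lambda_iZ_i$.

For the second claim, put $M=\sqrt n\,w$ and $M'=\sqrt n\,w'$. The Pfaffian summation formula [17] gives

$$
\Big(\sum_{|S|\text{ even}}s^{|S|/2}\operatorname{Pf}M_S\operatorname{Pf}M'_S\Big)^2=\det(\mathbb 1+sM^\top M'). \tag{D6}
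$$

Thus $M^\top M'$ has eigenvalues $z_1,\dots,z_n$, each taken twice, and $\langle\varphi(w),\varphi(w')\rangle=\mathsf e_k(z)/b_k$. We have $\sum_iz_i=n\langle w,w'\rangle$. Weyl's inequalities between eigenvalues and singular values give

$$
\sum_i|z_i|\le\|M\|\|M'\|\le nR^2,\qquad \sum_i|z_i|^2\le\|M\|_\infty^2\|M'\|^2\le Cn^{3/2}.
$$

Now apply (D5). ∎

### 4. Proof of Theorem 3

Lemmas D.2 and D.3 show that, for every flat $w$,

$$
|\langle\varphi(w),\Phi(\rho)-\mathbb E\varphi(x)\rangle|\le Ck\eta .
$$

Take $\tau$ from Theorem 1, and put $\Xi=\Phi(\tau)-\mathbb E\varphi(x)$. This is a difference of two averages of vectors $\varphi(w)$ with $w$ flat. Hence

$$
\|\Xi\|^2=\langle\Xi,\Phi(\rho)-\mathbb E\varphi(x)\rangle+\langle\Xi,\Phi(\tau)-\Phi(\rho)\rangle\le Ck\eta+C\delta\|\Xi\| .
$$

It follows that $\|\Phi(\rho)-\mathbb E\varphi(x)\|^2\le C\delta^{1/2}$.

Maclaurin's inequality gives $\|\varphi(x)\|\le R^k\le e^2$, whether or not step 1 succeeds. Averaging $n$ samples, and allowing for the failure of step 1, therefore adds $O(1/n)$ to the mean squared error. This proves the bound on $\widehat\Phi$.

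*Kernel.* Output $\kappa_*\langle\widehat\Phi(\rho),\widehat\Phi(\sigma)\rangle$. All vectors involved have bounded norm, so the accuracy is $C\delta^{1/4}$. The inner product is an average of $n^2$ terms, each computable in polynomial time from (D6).

*Labels.* Choose a uniformly random signed permutation $\pi$ of determinant one, and let $W$ be a matchgate unitary implementing it. Run the protocol on $WU\rho U^\dagger W^\dagger$, and output $\sqrt{b_k}\,\langle A,\pi^{-1}\widehat\Phi\rangle$. This takes one Pfaffian per sample and per monomial of $O$.

The product $WU$ is Haar-random and independent of $\pi$. So the protocol's error vector $\zeta$ is independent of $\pi$, and Lemma A.1 applies to $\pi^{-1}\zeta$. The mean squared label error equals $\kappa_*\mathbb E\|\zeta\|^2\le C\delta^{1/2}\kappa_*$. ∎

## E. Lower bounds

The next lemma uses standard identities for the symmetric subspace [18]. Pure states and their projectors are denoted by the same symbol.

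**Lemma E.1.** *Let $\psi$ be Haar-random in a subspace of dimension $D$. Put $\Delta=\mathbb E\|\Phi(\psi)-\mathbb E\Phi(\psi)\|^2$, and suppose $0<\epsilon\le\min\{1,\Delta/4\}$. To reach accuracy $\epsilon$ from $t$ copies per state, label estimation requires $t>D$, and kernel estimation requires $t^2\ge D\Delta/(12\sqrt k)$.*

*Proof.* Let $\bar\rho_t=\mathbb E\psi^{\otimes t}$. It is the sum of all permutation operators on $t$ copies of the subspace, divided by $D(D+1)\cdots(D+t-1)$.

*Labels.* Fix $U$. Let $O'$ be the traceless part of the compression of $U^\dagger OU$ to the subspace. Put $g(\psi)=\operatorname{Tr}[\psi O']$ and $G=\sum_{i=1}^tO'_i$. Contracting the last factor of $\bar\rho_{t+1}$ with $O'$ gives

$$
\mathbb E[g(\psi)\,\psi^{\otimes t}]=\frac{G\bar\rho_t}{D+t}. \tag{E1}
$$

After a measurement outcome with effect $F$, the posterior mean of $g$ is $\operatorname{Tr}[FG\bar\rho_t]/\big((D+t)\operatorname{Tr}[F\bar\rho_t]\big)$. The operators $G$ and $\bar\rho_t$ commute. By Cauchy–Schwarz and (E1), the mean square of the posterior mean is at most

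$$
\frac{\operatorname{Tr}[G^2\bar\rho_t]}{(D+t)^2}=\frac{t}{D+t}\,\mathbb Eg^2 .
$$

Every estimator therefore has mean squared error at least $\frac D{D+t}\operatorname{Var}_\psi f_U(\psi)$.

By Lemma A.1, $\mathbb E_U\operatorname{Var}_\psi f_U(\psi)=\kappa_*\Delta$. If $t\le D$, some $\psi$ has mean squared error at least $\kappa_*\Delta/2>\epsilon^2\kappa_*$.

*Kernel.* Let $\Theta$ be complex conjugation followed by the unitary $\gamma_2\gamma_4\cdots\gamma_{2n}$. Conjugation by $\Theta$ multiplies every $\gamma_\mu$ by $(-1)^n$ and sends $i$ to $-i$. Hence $\Phi(\Theta\psi)=(-1)^k\Phi(\psi)$.

Compare the input pairs $(\psi,\Theta\psi)$ and $(\psi,\Theta\chi)$, where $\chi$ is an independent copy of $\psi$. The mean values of $\kappa/\kappa_*$ in the two cases differ by $\Delta$.

Up to a fixed isometry on the second half, the two averaged inputs are the partial transpose $\bar\rho_{2t}^{\,\mathsf{PT}}$ and $\bar\rho_t\otimes\bar\rho_t$. Group the permutations in $\bar\rho_{2t}$ into double cosets of $S_t\times S_t$. Each double coset sums to a positive multiple of a product of disjoint swaps across the halves, sandwiched between the symmetric projectors of the halves. Its partial transpose is positive semidefinite. Keeping only the trivial double coset gives

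$$
\bar\rho_{2t}^{\,\mathsf{PT}}\succeq\prod_{i=0}^{t-1}\frac{D+i}{D+t+i}\;\bar\rho_t\otimes\bar\rho_t\succeq\Big(1-\frac{t^2}{D}\Big)\bar\rho_t\otimes\bar\rho_t .
$$

The two output distributions are thus within $t^2/D$ in total variation.

By Lemma A.2, we may clip the estimate of $\kappa/\kappa_*$ to $[-3\sqrt k,3\sqrt k]$ without increasing its error. Its two means then differ by at most $6\sqrt k\,t^2/D$. Accuracy $\epsilon$ forces them to differ by at least $\Delta-2\epsilon\ge\Delta/2$. ∎

**Proof of Theorem 4.** Take the span of the computational basis states of Hamming weight $p$. Let $\Pi$ be its projector, so $D=\binom np$. For an off-diagonal monomial,

$$
\operatorname{Var}_\psi\langle\Gamma_S\rangle_\psi=\frac{\operatorname{Tr}[(\Pi\Gamma_S\Pi)^2]}{D(D+1)} .
$$

Fix a basis state of weight $p$. We count the sets $S$ of size $2k$ for which $\Gamma_S$ moves all $p$ particles to empty modes. There are $\binom{n-p}{p}$ choices of the new modes. On each of the $2p$ modes involved, $S$ contains one of the two Majoranas. On $k-p$ other modes it contains both. Hence

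$$
\Delta\ge\frac{4^p\binom{n-p}{p}\binom{n-2p}{k-p}}{(D+1)\,b_k}=\frac{D}{D+1}\prod_{i=0}^{p-1}\frac{4(k-i)(n-k-i)}{(n-i)^2}\ge\frac12\Big(\frac m{3n}\Big)^p .
$$

The last step uses $p\le k/2$ and $k<n/2$, which give $k-i\ge k/2$ and $(n-k-i)/(n-i)\ge1/3$. Lemma E.1 and $\binom np\ge(n/p)^p$ now give both numbered claims.

For $n-\sqrt n\le m<n$, take the whole Hilbert space. Then $D=2^n$ and $\Delta=d_m/\big((2^n+1)b_k\big)$. In this range $d_m=\Omega(4^n/\sqrt n)$ and $b_k\le2^n/\sqrt n$, so $\Delta=\Omega(1)$. Lemma E.1 gives the last claim. ∎
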